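\documentclass{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbf P}}
\def\G{{\mathbf G}}
\def\S{{\mathbf S}}
\def\W{{\mathbf W}}
\def\U{{\mathbf U}}
\def\V{{\mathbf V}}
\def\A{{\mathbf A}}
\def\mE{{\mathbf E}}
\def\T{{\mathbf T}}
\def\vx{{\boldsymbol x}}
\def\vu{{\boldsymbol u}}
\def\vz{{\boldsymbol z}}
\def\vv{{\boldsymbol v}}
\def\vh{{\boldsymbol h}}
\def\vw{{\boldsymbol w}}
\def\vc{{\boldsymbol c}}
\def\ve{{\boldsymbol e}}
\def\vm{{\boldsymbol m}}
\def\vr{{\boldsymbol r}}
\def\va{{\boldsymbol\alpha}}
\def\vb{{\boldsymbol\beta}}
\def\vchi{{\boldsymbol\chi}}
\def\vpsi{{\boldsymbol\psi}}
\def\vPhi{{\boldsymbol\Phi}}
\def\ey{{\widehat y}}
\def\cL{{\mathcal L}}
\def\cD{{\mathcal D}}
\def\TF{{\rm TF}}

\title{Gradient flow learns the closed form solution to in-context linear
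regression in a transformer with layer normalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer can represent the least squares estimate in closed form by
using layer normalization for division. The evidence that training finds
such a solution has so far been experimental. In this paper, we give a
proof. We consider a transformer with masked linear self-attention and
layer normalization, which has $1+\lceil\log_3(d+1)\rceil$ layers for $d$
input variables and a width $d^{O(d)}$. All weights are trained by
gradient flow on the squared error, with a barrier that keeps the
normalizations away from zero variance. The lower layers start at random,
the last layer is small, the output weights are large, and the initial
output is zero. We show that the loss tends to zero at a polynomial rate
on every finite training set, even if it has far more prompts than the
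transformer has weights. One sufficiently large training set gives
unlimited accuracy on most new prompts, which no fixed number of gradient
descent steps can give. When the transformer is trained on noisy labels
over a bounded range of prompts, its risk tends to the Bayes risk.

{\bf keywords} in-context learning, transformer, linear self-attention,
layer normalization, least squares, gradient flow
\end{abstract}

\section{Introduction}

Linear regression is the standard task for studying which algorithm a
transformer runs on its prompt. \cite{Garg} observed that the predictions
of a trained transformer are close to the least squares estimate.
Explicit weights are known for gradient descent
\cite{Akyurek,Bai,Oswald} and for Newton's iteration \cite{Fu}.
\cite{Akyurek} also noticed that layer normalization can perform a
division. Hagiwara \cite{Hagiwara1,Hagiwara2} used this to construct a
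two-layer transformer for the closed form solution of simple regression.
Its size is fixed, and its error vanishes as a scale parameter tends to
infinity. In the experiment of \cite{Hagiwara2}, two of ten training runs
showed clear signs of this division. The question raised there is whether
such implementations are acquired by training.

The existing theory of training leads to iterative algorithms. For one
linear attention layer, the optimal weights perform one preconditioned
gradient step \cite{Ahn,Mahankali}, and gradient flow finds them
\cite{Zhang}. Looped transformers \cite{Gatmiry} and transformers with a
chain of thought \cite{Huang} learn several steps. With layer
normalization, \cite{Wu} proved that a looped transformer trained to
predict a principal component learns one power iteration per layer. In
these results, a fixed number of steps leaves an error that further
training does not remove. \cite{Eppert} analyzed stagewise training for
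location estimation, with the normalized features held fixed. For
feedforward networks, \cite{Kranz} proved that gradient flow reaches the
optimal loss once the loss is below an unspecified threshold. Whether the
flow gets below this threshold is not determined there.

In this paper, we prove that gradient flow on all weights of a
transformer of fixed size learns the least squares estimate with
vanishing error. The result holds in every input dimension, and it also
covers ridge regression and other rational estimators. To our knowledge,
it is the first training guarantee that reaches the closed form solution
at a fixed depth and a fixed number of in-context samples. The main step
is a gradient inequality for learning a quotient by layer normalization.
It holds far from the solution and takes the flow below the threshold.
The theorem requires a width that is exponential in the dimension, a
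particular initialization of the last layer, and a barrier in the loss.

Section 2 describes the task, the transformer and the training. Section 3
states and proves the convergence theorem. Section 4 derives the
properties of the trained transformer, and Section 5 lists the problems
that remain. Two auxiliary lemmas are proved in the Appendix.

\section{Problem setting}

\subsection{Notations}

Entries of vectors and arrays are indicated by square brackets. The norm
$\|\cdot\|$ is the Euclidean norm of all entries, and $(a)_+=\max\{a,0\}$.
The matrix $\Pi$ subtracts from a vector in $\R^D$ the mean of its
entries. The symbols $\E$ and $\|\cdot\|_2$ denote the expectation and the
$L^2$ norm under the training distribution $\mu$.

\subsection{Setting of in-context learning}

A prompt $\P$ consists of $N$ samples $(\vx_n,y_n)\in\R^d\times\R$ and a
prediction point $\vu\in\R^d$. We regard it as a point of
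$\R^{N(d+1)+d}$. Its tokens are
\begin{align}
\vz_n=[1,\vx_n^\top,y_n]^\top\quad(n\le N),\qquad
\vz_{N+1}=[1,\vu^\top,0]^\top.
\end{align}
Let $\G=\sum_{n\le N}\vz_n\vz_n^\top$. Let $\S$ be its upper left
$(d+1)\times(d+1)$ block, and let $\vr$ consist of the first $d+1$ entries
of its last column. The ridge estimate at $\vu$ is
\begin{align}
\label{eq:ridge}
\ey_\rho(\P)=[1,\vu^\top](\S+\rho\mathbf I)^{-1}\vr
=\frac{[1,\vu^\top]\,{\rm adj}(\S+\rho\mathbf I)\,\vr}
{\det(\S+\rho\mathbf I)},
\end{align}
and $\ey=\ey_0$ is the least squares estimate.

\subsection{Training data}

We treat two kinds of training distribution $\mu$, with support $\Omega$.
\begin{itemize}
\item[(A)] $\mu$ is uniform on finitely many prompts $\P_1,\ldots,\P_M$.
We put $\nu=0$.
\item[(B)] $\Omega$ is a closed ball, and $\mu$ has a density that is the
restriction to $\Omega$ of a positive real-analytic function. We put
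$\nu=N(d+1)+d$.
\end{itemize}
In both cases there is $c_\mu>0$ such that
\begin{align}
\label{eq:thick}
\mu\{\P':\|\P'-\P\|\le r\}\ge c_\mu r^\nu
\qquad(\P\in\Omega,\ 0<r\le1).
\end{align}

For a transformer with $L$ layers, we call a target $g$ \emph{admissible} if
\begin{align}
\label{eq:target}
g=\frac pq,\qquad p=\sum_i\vz_{N+1}[i]\,p_i(\G),\qquad
q=q(\G)>0\ \text{ on }\Omega,
\end{align}
where $p_i$ and $q$ are polynomials of degree at most $3^{L-1}$ in the
entries of $\G$. Suppose that $3^{L-1}\ge d+1$. By (\ref{eq:ridge}),
$\ey_\rho$ is admissible for every $\rho>0$, and $\ey$ is admissible if
$\S$ is nonsingular on $\Omega$.

\subsection{Transformer structure}

We use the blocks of \cite{Hagiwara2}, with model dimension $D$, $L$
layers and $K$ heads. The embedding is $\vv_{1,n}=\W_{\rm in}\vz_n$. For
$l=1,\ldots,L$, we define
\begin{align}
\label{eq:attention}
\vh_{l,n}&=\sum_{k=1}^K\sum_{j=1}^N
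\left(\vv_{l,n}^\top\W_{l,k,3}\W_{l,k,1}\vv_{l,j}\right)
\W_{l,k,2}^\top\vv_{l,j},\\
\sigma_{l,n}&=\frac{\|\Pi\vh_{l,n}\|}{\sqrt D},\qquad
\vv_{l+1,n}=\vv_{l,n}+\frac{\Pi\vh_{l,n}}{\sigma_{l,n}},
\end{align}
where each $\W_{l,k,i}$ is a $D\times D$ matrix. The restriction to
$j\le N$ is the mask. In the last layer, a bias $\vc\in\R^D$ is added to
$\vh_{L,n}$. The output is
\begin{align}
f(\P)=\vw^\top\vv_{L+1,N+1}.
\end{align}
We call this transformer $\TF(D,L,K)$ and collect all its weights in
$\omega$. Compared with \cite{Hagiwara2}, we add the bias $\vc$, omit the
input and output biases, and read the output at the prediction token only.
The normalizations that enter $f$ are those with $l<L$ and the one with
$(l,n)=(L,N+1)$. We denote this set of pairs by $I$.

The required size is expressed by
\begin{align}
F_0=d+2,\qquad F_l=F_{l-1}+F_{l-1}^3.
\end{align}

\subsection{Initialization and training}

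The initialization has two scale parameters $R,s>0$.
\begin{itemize}
\item[(I1)] The embedding, the layers $l<L$, and the matrices
$\W_{L,k,1},\W_{L,k,3}$ are drawn from any distribution with a density,
such as independent Gaussians.
\item[(I2)] We set $\W_{L,k,2}=0$ for all $k$, $\vw=(R/D)\ve_1$ and
$\vc=s\ve_2$. Here $\ve_1,\ve_2$ are any orthogonal vectors with mean zero
and norm $\sqrt D$ such that $\ve_1$ is orthogonal to $\vv_{L,n}$ for every
prompt and every $n$.
\end{itemize}
Lemma \ref{lem:features} shows that such vectors exist. The initial output
is zero, and the choice of $\ve_1,\ve_2$ involves neither the training
data nor the target.

The transformer is undefined when some $\sigma_{l,n}$ is zero. We
therefore penalize a standard deviation that falls below its initial
range. Let $\tau_l$ be the smallest initial value of $\sigma_{l,n}$ over
$n$ and $\P\in\Omega$. In particular, $\tau_L=s$. Fix $\lambda>0$ and an
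integer $\kappa>\nu/2$; in case (A) we can take $\kappa=1$. The loss is
\begin{align}
\label{eq:loss}
\ell(\omega)=\E(f-g)^2+\lambda\sum_{(l,n)\in I}
\E\,\varphi\!\left(\frac{\sigma_{l,n}}{\tau_l}\right),\qquad
\varphi(\sigma)=(\sigma^{-\kappa}-1)_+^2.
\end{align}
The barrier is zero at initialization, and $\lambda$ may be arbitrarily
small. Training is the gradient flow
\begin{align}
\label{eq:flow}
\frac{d\omega}{dt}=-\nabla\ell(\omega)
\end{align}
on all weights. The gradient is locally Lipschitz on the open set where
all $\sigma_{l,n}$, $(l,n)\in I$, are positive on $\Omega$.

\section{Convergence of training}

\begin{theorem}
\label{thm:main}
Let $L\ge2$, $D\ge F_{L-1}+2$ and $K\ge F_{L-1}^2$. Let $\mu$ satisfy {\rm
(A)} or {\rm (B)}, and let $g$ be admissible. With probability one over
the draw in {\rm (I1)}, there is $R_0$ with the following property. For
every $R\ge R_0$ and every sufficiently small $s>0$, the flow
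{\rm (\ref{eq:flow})} exists for all $t\ge0$ and
\begin{align}
\lim_{t\to\infty}\ell(\omega(t))=0.
\end{align}
In case {\rm (A)}, $\ell(\omega(t))=O(t^{-\eta})$ for some $\eta>0$. For
the same loss, these conclusions also hold for all initial weights in a
neighborhood of $\omega(0)$.
\end{theorem}

The parameters $R$ and $s$ are chosen once, and the loss tends to zero
along a single run. For least squares we can take
$L=1+\lceil\log_3(d+1)\rceil$. Since $\sqrt2F_l\le(\sqrt2F_{l-1})^3$, we
then need $D,K=d^{O(d)}$, whatever $N$ and $M$ are. For simple regression,
the theorem applies to $\TF(32,2,900)$.

We prove the theorem in the following four subsections.

\subsection{Output of the lower layers}

We first show that random lower layers supply a numerator and a
denominator of $g$. Define
\begin{align}
\vpsi_k&=\sum_{j=1}^N
\left(\vv_{L,N+1}^\top\W_{L,k,3}\W_{L,k,1}\vv_{L,j}\right)\vv_{L,j},\\
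\vPhi&=[1,\vpsi_1^\top,\ldots,\vpsi_K^\top]^\top,\qquad
\U=[\vc,\W_{L,1,2}^\top,\ldots,\W_{L,K,2}^\top].
\end{align}
Then $\vh_{L,N+1}=\U\vPhi$, and $\vPhi$ depends only on the weights in (I1)
and the prompt.

\begin{lemma}
\label{lem:features}
With probability one, the following hold.
\begin{itemize}
\item[(i)] For $l<L$, $\sigma_{l,n}>0$ on all prompts. Hence $\vPhi$ is a
smooth function of the prompt.
\item[(ii)] All vectors $\vv_{L,n}$ lie in one subspace of dimension
$F_{L-1}$, which does not depend on the prompt.
\item[(iii)] For each admissible $g$ there are vectors $\va_*,\vb_*$ with
\begin{align}
\label{eq:pair}
\vb_*^\top\vPhi\ge1,\qquad
\va_*^\top\vPhi=g\,\vb_*^\top\vPhi\qquad\text{on }\Omega.
\end{align}
\end{itemize}
\end{lemma}

\begin{proof}
We show by induction that $\vv_{l+1,n}=\mE_l\vchi_{l,n}$ for
$0\le l<L$. Here $\mE_l$ is a $D\times F_l$ matrix of full column rank
that depends only on the weights, and $\vchi_{l,n}$ is a smooth function
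of the prompt with first entry $1$. For $l=0$, take $\mE_0=\W_{\rm in}$
and $\vchi_{0,n}=\vz_n$.

Suppose that this holds for $l-1$. Define the vector $\vm_{l,n}$ of
dimension $F_{l-1}^3$ and the matrices $\A_k$ by
\begin{align}
\vm_{l,n}[i_1,i_2,i_3]&=\vchi_{l-1,n}[i_1]
\sum_{j=1}^N\vchi_{l-1,j}[i_2]\,\vchi_{l-1,j}[i_3],\\
\A_k&=\mE_{l-1}^\top\W_{l,k,3}\W_{l,k,1}\mE_{l-1}.
\end{align}
Each $\A_k$ can be any $F_{l-1}\times F_{l-1}$ matrix, and
$K\ge F_{l-1}^2$. Thus the $\A_k$ span all such matrices, except for
weights in a proper algebraic subset. This also holds for $l=L$.

For $l<L$, (\ref{eq:attention}) gives $\vh_{l,n}=\T\vm_{l,n}$, where column
$(i_1,i_2,i_3)$ of $\T$ is
\begin{align}
\sum_k\A_k[i_1,i_2]\,\bigl(\W_{l,k,2}^\top\mE_{l-1}\bigr)[:,i_3].
\end{align}
Since the $\A_k$ span, $\T$ is a surjective linear function of the
matrices $\W_{l,k,2}$. Since $D-1\ge F_l$, the matrix
$\mE_l=[\mE_{l-1},\Pi\T]$ has full column rank outside a proper algebraic
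subset. We have $\vm_{l,n}[1,1,1]=N$, so $\Pi\vh_{l,n}\ne0$ on every
prompt. The induction continues with
\begin{align}
\vchi_{l,n}=[\vchi_{l-1,n}^\top,\ \vm_{l,n}^\top/\sigma_{l,n}]^\top.
\end{align}
By Fubini's theorem the excluded weights form a null set. This proves (i)
and (ii).

We next claim that, for $1\le l\le L$, there are positive smooth functions
$Y_{l,n}$ with the following property. For each $i$ and each polynomial
$\pi$ of degree at most $3^{l-1}$, the function $Y_{l,n}\vz_n[i]\pi(\G)$ is
a linear combination of the entries of $\vm_{l,n}$, with coefficients
independent of $n$ and of the prompt.

For $l=1$ take $Y_{1,n}=1$, since the entries of $\vm_{1,n}$ are
$\vz_n[i_1]\G[i_2,i_3]$ and $\G[1,1]=N$. Suppose that the claim holds for
some $l<L$, and put $X_n=Y_{l,n}/\sigma_{l,n}$. Then the functions
$X_n\vz_n[i]\pi(\G)$ are combinations of the entries of $\vchi_{l,n}$. A
monomial of degree at most $3^l$ is a product $\pi_1\pi_2\pi_3$ of
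monomials of degree at most $3^{l-1}$. As $\vz_j[1]=1$, the function
\begin{align}
X_n\vz_n[i]\pi_1\sum_{j=1}^N(X_j\pi_2)(X_j\pi_3)
=\Bigl(X_n\sum_{j=1}^NX_j^2\Bigr)\vz_n[i]\,\pi_1\pi_2\pi_3
\end{align}
is a combination of the entries of $\vm_{l+1,n}$. The claim follows with
$Y_{l+1,n}=X_n\sum_jX_j^2$.

Finally, in the last layer we have
\begin{align}
\vpsi_k=\mE_{L-1}\sum_{i_1,i_2}\A_k[i_1,i_2]\,\vm_{L,N+1}[i_1,i_2,:].
\end{align}
The $\A_k$ span and $\mE_{L-1}$ is injective, so every entry of
$\vm_{L,N+1}$ is a combination of the entries of $\vPhi$. Hence so are
$Y_{L,N+1}\,p$ and $Y_{L,N+1}\,q$. The latter is positive on the compact
set $\Omega$. Multiplying both by a large constant gives (\ref{eq:pair}).
\end{proof}

\subsection{Output of the last layer}

Let $\Theta$ consist of all weights other than $\U$, and put $\V=\U/s$.
Layer normalization is invariant under scaling, and $\tau_L=s$. Therefore
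\begin{align}
\ell(\Theta,\U)=\cL(\Theta,\V),
\end{align}
where $\cL$ is the loss (\ref{eq:loss}) with $\tau_L=1$. \emph{The function
$\cL$ depends on neither $R$ nor $s$.} If time is measured in units of
$s^2$, the flow (\ref{eq:flow}) becomes
\begin{align}
\label{eq:scaled}
\frac{d\V}{dt}=-\nabla_\V\cL,\qquad
\frac{d\Theta}{dt}=-s^2\nabla_\Theta\cL.
\end{align}
Its initial point does not depend on $s$. We use this time scale in the
rest of the proof.

We first study (\ref{eq:scaled}) with $s=0$, so that $\Theta$ stays at its
initial value. The barriers of the lower layers are then zero. The
gradient of the integrand of $\cL$ with respect to $\vh_{L,N+1}$ is a
combination of $\Pi\vw$ and $\Pi\vh_{L,N+1}$. Hence the flow stays in the
subspace
\begin{align}
\V=\ve_1\va^\top+\ve_2\vb^\top.
\end{align}
Write $a=\va^\top\vPhi$ and $b=\vb^\top\vPhi$. The skip connection does
not contribute to the output, because $\vw$ is orthogonal to
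$\vv_{L,N+1}$. Thus, on this subspace,
\begin{align}
\sigma=\sqrt{a^2+b^2},\qquad f=\frac{Ra}{\sigma},
\end{align}
and $\cL$ equals
\begin{align}
J(\va,\vb)=\E(f-g)^2+\lambda\E\varphi(\sigma).
\end{align}
The pair $(\va,\vb)$ moves with velocity $-\nabla J/D$. It starts at
$\va=0$, $\vb=[1,0,\ldots,0]^\top$, where $b=1$ and $J=\ell_0:=\E g^2$.

\subsection{Training of the last layer}

Put
\begin{align}
B=1+\|(\va,\vb)\|,\qquad\gamma=\frac1{\nu+2}.
\end{align}
The following inequality is the main step. In case (A) it is a
Polyak--{\L}ojasiewicz inequality down to the level $R^{-4}$.

\begin{lemma}
\label{lem:gradient}
There is a constant $C_1$ with the following property. For every $B_0$
there are positive constants $C_2,R_1,\underline b$ such that, whenever
\begin{align}
R\ge R_1,\qquad B\le B_0,\qquad J\le\ell_0,\qquad b>0\text{ on }\Omega,
\end{align}
we have $b\ge\underline b$ on $\Omega$. If moreover $J\ge C_2R^{-4}$, then
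\begin{align}
\label{eq:PL}
\|\nabla J\|\ge\frac{J^{1-\gamma}}{C_1B}.
\end{align}
\end{lemma}

\begin{proof}
We write $C$ for constants that depend only on
$\mu,\vPhi,g,\lambda,\kappa$, and $C_*$ for constants that may also depend
on $B_0$. None depends on $R$. We take $R_1\ge1$.

\emph{Bounds on $a$ and $b$.} On $\Omega$, the function $\sigma$ is at most
$CB$ and has Lipschitz constant at most $CB$. Lemma \ref{lem:barrier} in
Appendix \ref{sec:barrier} gives
\begin{align}
\label{eq:sigma}
\sigma\ge1/C_*,\qquad
\Delta:=\max_\Omega(1-\sigma)_+\le CBJ^\gamma.
\end{align}
We have $\|f\|_2\le2\sqrt{\ell_0}$, so $\|Ra\|_2=\|f\sigma\|_2\le CB$. The
entries of $\vPhi$ span a finite-dimensional space of continuous functions
on $\Omega$, the support of $\mu$. On this space the $L^2$ norm and the
maximum norm are equivalent. Hence $|Ra|\le CB$ on $\Omega$, and
\begin{align}
\label{eq:angle}
\frac{|a|}\sigma\le\frac{C_*}R,\qquad
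0\le1-\frac b\sigma\le\frac{a^2}{\sigma^2}\le\frac{C_*}{R^2}.
\end{align}
For large $R_1$ we get $b/\sigma\ge b^2/\sigma^2\ge3/4$. With
(\ref{eq:sigma}), this proves the first assertion.

\emph{Choice of a direction.} Define the residual
\begin{align}
\label{eq:residual}
e=Ra-gb=\sigma(f-g)+g(\sigma-b).
\end{align}
By (\ref{eq:angle}), $\|e\|_2\le CB\sqrt J+C_*R^{-2}$. If $C_2$ is large
enough, this gives $\|e\|_2\le CB\sqrt J$. The linear map
\begin{align}
(\va',\vb')\mapsto\va'^\top\vPhi-g\,\vb'^\top\vPhi\in L^2(\mu)
\end{align}
does not depend on $R$ and has a bounded right inverse on its range. It
maps $(R\va,\vb)$ to $e$. Thus $e$ has a preimage $(\va',\vb')$ of norm at
most $CB\sqrt J$. Using (\ref{eq:pair}), we set
\begin{align}
\xi=\max_\Omega|\vb'^\top\vPhi|+\Delta,\qquad
\dot\va=\frac{\xi\va_*-\va'}R,\qquad
\dot\vb=\xi\vb_*-\vb'.
\end{align}
A dot will denote the derivative in the direction $(\dot\va,\dot\vb)$. We
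have
\begin{align}
\label{eq:direction}
R\dot a-g\dot b=-e,\qquad\dot b\ge\Delta\ge0\qquad\text{on }\Omega.
\end{align}
By (\ref{eq:sigma}), and since $\sqrt J\le CJ^\gamma$, we also have
\begin{align}
\label{eq:length}
R\|\dot\va\|+\|\dot\vb\|\le C_1BJ^\gamma,
\end{align}
where $C_1$ is independent of $B_0$ and $R$. In particular,
$|\dot a|\le C_*/R$ and $|\dot b|\le C_*$.

\emph{Derivative of the squared error.} Substituting
$R\dot a=g\dot b-e$ and $Ra=e+gb$, we obtain
\begin{align}
\label{eq:identity}
\dot f=\frac b{\sigma^3}\bigl(bR\dot a-Ra\dot b\bigr)
=-\frac{b(b+\dot b)}{\sigma^2}\cdot\frac e\sigma.
\end{align}
The factor $b(b+\dot b)/\sigma^2$ lies in $[3/4,C_*]$. By
(\ref{eq:angle}) and (\ref{eq:residual}), $e/\sigma$ differs from $f-g$ by
at most $C_*R^{-2}$. Therefore
\begin{align}
\label{eq:error}
2\E\bigl[(f-g)\dot f\bigr]\le-\tfrac32\E(f-g)^2+C_*R^{-2}\sqrt J.
\end{align}

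\emph{Derivative of the barrier.} By (\ref{eq:angle}) and
(\ref{eq:direction}),
\begin{align}
\dot\sigma=\frac{a\dot a+b\dot b}\sigma\ge\tfrac34\Delta-C_*R^{-2}.
\end{align}
For $\sigma\ge1$, both $\varphi$ and $\varphi'$ vanish. For $\sigma<1$, we
have $\varphi'=-2\kappa\sigma^{-\kappa-1}\sqrt\varphi$. Thus
$|\varphi'|\le C_*\sqrt\varphi$. Also,
$\kappa(1-\sigma)\ge1-\sigma^\kappa$ gives
$\Delta|\varphi'|\ge(1-\sigma)|\varphi'|\ge2\varphi$. Hence
\begin{align}
\label{eq:penalty}
\lambda\E\bigl[\varphi'(\sigma)\dot\sigma\bigr]
\le-\tfrac32\lambda\E\varphi(\sigma)+C_*R^{-2}\sqrt J.
\end{align}

Adding (\ref{eq:error}) and (\ref{eq:penalty}) gives
$\dot J\le-\frac32J+C_*R^{-2}\sqrt J$. After increasing $C_2$, this is at
most $-J$. Together with (\ref{eq:length}), it proves (\ref{eq:PL}).
\end{proof}

\begin{lemma}
\label{lem:last}
There is $C_2$ such that, for all sufficiently large $R$, the flow
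{\rm (\ref{eq:scaled})} with $s=0$ satisfies $\cL\le C_2R^{-4}$ at a finite
time $T$. We have $T=O(\log R)$ in case {\rm (A)} and
$T=O(R^{4\nu/(\nu+2)})$ in case {\rm (B)}.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:gradient} with
$B_0=3\exp(C_1\ell_0^\gamma/\gamma)$. This choice is possible because
$C_1$ does not depend on $B_0$. The loss does not increase, so
$J\le\ell_0$. Consider the flow as long as $B<B_0$, $b>0$ on $\Omega$ and
$J>C_2R^{-4}$. Its speed is $(-dJ/dt)/\|\nabla J\|$. By (\ref{eq:PL}),
\begin{align}
\frac d{dt}\log B\le-C_1J^{\gamma-1}\frac{dJ}{dt}.
\end{align}
Since $B=2$ initially, integration gives $B\le2B_0/3$. We also have
$b\ge\underline b$. The flow therefore remains in a compact subset of the
domain of $J$, and neither of the first two conditions fails before the
third. Until the third fails,
\begin{align}
\frac{dJ}{dt}\le-\frac{J^{2-2\gamma}}{DC_1^2B_0^2}.
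\end{align}
If $\nu=0$, then $J$ decays exponentially. If $\nu>0$, then
$J^{-\nu/(\nu+2)}$ grows at least linearly. This gives the bounds on $T$.
\end{proof}

\subsection{Training of all weights}

It remains to let $\Theta$ move and to pass from a small loss to zero
loss. The next lemma adapts the threshold argument of \cite{Kranz} and is
proved in Appendix \ref{sec:threshold}.

\begin{lemma}
\label{lem:threshold}
There is $\ell_*>0$, depending only on the function $\cL$, with the
following property. For every $s\in(0,1]$, every solution of
{\rm (\ref{eq:scaled})} exists for all $t\ge0$. If $\cL<\ell_*$ at some
time, then $\cL\to0$. In case {\rm (A)}, we then have $\cL=O(t^{-\eta})$
for some $\eta>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a draw that satisfies Lemma \ref{lem:features}. By part (ii) and
$D\ge F_{L-1}+2$, the vectors in (I2) exist. The number $R$ enters only
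through the initial point, so $\ell_*$ does not depend on it. Choose $R_0$
so large that Lemma \ref{lem:last} applies and $C_2R_0^{-4}\le\ell_*/2$.

Fix $R\ge R_0$. For $s=0$, the solution of (\ref{eq:scaled}) has
$\cL\le\ell_*/2$ at time $T$. On $[0,T]$, the solution depends
continuously on $s$ and on the initial point. Hence $\cL<\ell_*$ at time
$T$ for all small $s>0$ and all nearby initial points. Lemma
\ref{lem:threshold} completes the proof.
\end{proof}

\subsection{Discussion}

\begin{itemize}
\item The first stage learns the division used in \cite{Hagiwara2}. By
(\ref{eq:direction}), we have $R(a+\dot a)/(b+\dot b)=g$ on $\Omega$. In
case (A), when $J$ reaches $C_2R^{-4}$, (\ref{eq:angle}) and
(\ref{eq:length}) show that $(Ra,\sigma)$ is within $O(R^{-2})$ of this
numerator and denominator.

\item A denominator is determined only up to a positive common factor,
such as $Y_{L,N+1}$ in Lemma \ref{lem:features}. Thus a low correlation
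between the reciprocals of the standard deviation and of the input
variance, as in several runs of \cite{Hagiwara2}, does not rule out a
division.

\item The identity (\ref{eq:identity}) says that moving toward an exact
numerator and denominator reduces the error at every prompt, up to
$O(R^{-2})$. A related identity gives the quasi-convexity in the learning
of linear dynamical systems \cite{Hardt}. Here we add a multiple of the
pair (\ref{eq:pair}) to the smallest correction. This keeps the direction
short, bounds the factor in (\ref{eq:identity}) from below, and decreases
the barrier.

\item The lower layers move little in the first stage, where they act as
random features. They are unrestricted afterwards. The argument does not
rely on having more weights than prompts, since $D$ and $K$ are fixed
before $M$.
\end{itemize}

\section{Properties of the trained transformer}

Throughout this section, $L=1+\lceil\log_3(d+1)\rceil$, and $D,K$ are as
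in Theorem \ref{thm:main}. We write $f_t$ for the transformer at time $t$.

In the first three subsections, $N\ge d+1$ and the target is $\ey$. The
training prompts are drawn independently from a distribution with a
density, such as the Gaussian model of \cite{Hagiwara2}. Then $\S$ is
nonsingular almost surely. The symbol $\Pr$ refers to a new prompt from
this distribution.

\begin{theorem}
\label{thm:trained}
Let $0<\delta\le1/2$ and $M\ge C\delta^{-1}\log(1/\delta)$, where $C$
depends only on $d,N,D,K$. With probability at least $1-\delta$ over the
training set, every run covered by Theorem \ref{thm:main} satisfies
{\rm (i)} and {\rm (ii)} below.
\begin{itemize}
\item[(i)] For every $t$,
\begin{align}
\Pr\Bigl[\,|f_t-\ey|\le\sqrt{M\ell(\omega(t))}\,\Bigr]\ge1-\delta.
\end{align}
In particular, the error bound tends to zero with $M$ fixed.
\item[(ii)] $\|\omega(t)\|\to\infty$, and $\ell(\omega(t))$ is not
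$O(t^{-\eta})$ for any $\eta>1$.
\end{itemize}
Polynomials of bounded degree cannot attain the accuracy in {\rm (i)}:
\begin{itemize}
\item[(iii)] For every $k$ there is $\varepsilon>0$ such that
$\Pr[\,|\pi-\ey|\le\varepsilon\,]<1/2$ for every polynomial $\pi$ of degree
at most $k$ in the prompt.
\end{itemize}
\end{theorem}

\subsection{Accuracy on new prompts}

We prove (i). For weights $\omega$ and $\varepsilon\ge0$, let
$H(\omega,\varepsilon)$ be the set of prompts where $f$ or $\ey$ is
undefined or $|f-\ey|>\varepsilon$. These sets form one semi-algebraic
family, so they have finite VC dimension \cite[Chapter 5]{Dries}. For a
family of VC dimension $v\ge1$, a sample of size
$O(v\delta^{-1}\log(1/\delta))$ meets every member of probability greater
than $\delta$, with probability at least $1-\delta$ \cite{Blumer}. We work
on this event.

Every training error is at most $\sqrt{M\ell(\omega)}$. Thus
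$H(\omega,\sqrt{M\ell(\omega)})$ contains no training prompt and has
probability at most $\delta$. This proves (i), for all $\omega$ in the
domain of $\ell$.

\subsection{Growth of the weights}

We prove (ii), using a growth argument similar to that of \cite{Kranz}.
Suppose that $\|\omega(t)\|$ does not tend to infinity. Sublevel sets of
the loss are closed (Appendix \ref{sec:threshold}), so the flow has a
limit point $\omega_*$ with $\ell(\omega_*)=0$. By the previous
subsection, its output equals $\ey$ on a semi-algebraic set of positive
measure. This set has nonempty interior.

Write $\ey=\widehat\theta_0+\vu^\top\widehat{\boldsymbol\theta}$, and take
a prompt in the interior with $\vu^\top\widehat{\boldsymbol\theta}\ne0$.
Multiply $\vu$ and all labels by $\xi\in\R$. For $\xi$ near $1$, the
output is
\begin{align}
\label{eq:quadratic}
\xi\widehat\theta_0+\xi^2\vu^\top\widehat{\boldsymbol\theta}.
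\end{align}

We continue the transformer analytically from $\xi=1$ to all of $\R$, one
layer at a time. If $\Pi\vh(\xi)$ is analytic on $\R$ and nonzero at $1$,
all zeros of $\|\Pi\vh\|^2/D$ have even order. This function thus has an
analytic square root on $\R$ that agrees with $\sigma$ near $1$. The
quotient of $\Pi\vh$ by this root extends analytically across the zeros and
has norm $\sqrt D$. The continued output is therefore an affine function of
$\xi$ plus a bounded function. It also equals (\ref{eq:quadratic}) for all
$\xi$, which is impossible. Hence $\|\omega(t)\|\to\infty$.

By the Cauchy--Schwarz inequality, the flow travels a distance of at most
$\sqrt{2^j\ell(\omega(2^j))}$ during $[2^j,2^{j+1}]$. If the loss were
$O(t^{-\eta})$ with $\eta>1$, these distances would have a finite sum and
the weights would be bounded. This proves (ii). Thus the unbounded weights
in the construction of \cite{Hagiwara2} also arise in training.

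\subsection{Comparison to gradient descent}

We prove (iii). Write $\ey=p/q$ as in (\ref{eq:ridge}), and let
$\mathcal Q$ be the finite-dimensional space of products $q\pi$ with
$\deg\pi\le k$. Multiplying all $\vx_n$ by $\xi$ changes $\ey$ to
$\widehat\theta_0+\vu^\top\widehat{\boldsymbol\theta}/\xi$. Hence $\ey$ is
not a polynomial, and $p\notin\mathcal Q$.

Suppose that $\varepsilon_j\to0$ and
$\Pr[\,|\pi_j-\ey|\le\varepsilon_j\,]\ge1/2$. The coefficient norms of
$q\pi_j-p$ are bounded below by the distance from $p$ to $\mathcal Q$.
After dividing by these norms and passing to a subsequence, we obtain a
nonzero limit polynomial. It vanishes at every prompt for which
$|\pi_j-\ey|\le\varepsilon_j$ infinitely often along this subsequence. Such
prompts have probability at least $1/2$. This is impossible under a
distribution with a density, and Theorem \ref{thm:trained} is proved.

A fixed number of gradient descent or Newton--Schulz steps gives a
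polynomial of bounded degree, if the step sizes and preconditioners do not
depend on the prompt. So does a linear attention network of fixed depth
and any width whose standard deviations are replaced by constants. By (i)
and (iii), the trained transformer eventually agrees with none of these
predictors. Its accuracy depends on dividing by quantities computed from
the prompt.

\subsection{Noisy targets}

Training on the observed label at the prediction point was left as future
work in \cite{Hagiwara2}. Let the $d+1$ regression coefficients be standard
Gaussian, let the inputs be nondegenerate Gaussian, and let the label
noise be Gaussian with variance $\rho>0$, all independent. Let $y$ be the
noisy label at $\vu$. We condition the prompt on lying in any fixed closed
ball and replace $\E(f-g)^2$ in (\ref{eq:loss}) by $\E(f-y)^2$.

\begin{theorem}
\label{thm:bayes}
In this setting, with $R$ and $s$ chosen as in Theorem \ref{thm:main}, the
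risk $\E(f_t-y)^2$ tends to the Bayes risk. This holds for every $N\ge1$.
\end{theorem}

\begin{proof}
The prompt has a positive analytic density, so the conditioned
distribution satisfies (B). The posterior mean of $y$ is $\ey_\rho$, and it
is unchanged by conditioning on an event determined by the prompt. Thus
\begin{align}
\E(f-y)^2=\E(f-\ey_\rho)^2+\E(\ey_\rho-y)^2.
\end{align}
The last term is the Bayes risk and does not depend on the weights. The
flow is therefore (\ref{eq:flow}) with the admissible target $\ey_\rho$,
and Theorem \ref{thm:main} applies.
\end{proof}

\section{Conclusion and future work}

We proved that a transformer of fixed size acquires the closed form
solution of linear regression through gradient flow on all its weights.
Random lower layers contain a numerator and a denominator, the last layer
learns to divide one by the other, and continued training removes the
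remaining error. The same argument gives the Bayes optimal predictor from
noisy labels.

The following problems remain open.
\begin{itemize}
\item The width is $d^{O(d)}$. Our theorem does not cover the small model
$\TF(4,2,2)$ trained in \cite{Hagiwara2}, or widths polynomial in $d$ for
least squares.

\item The barrier and the initialization (I2) keep the denominator
positive in the first stage. We do not know whether they can be dropped.

\item The constants $R_0$ and $\eta$, and the required smallness of $s$,
depend on the data and on the random draw. The proof gives no useful
numerical bounds for them.

\item We analyzed gradient flow. Convergence to zero loss under discrete
steps or Adam requires further control as the weights grow.
\end{itemize}

\appendix

\section*{Appendix}

\section{Estimates for the barrier}
\label{sec:barrier}

\begin{lemma}
\label{lem:barrier}
Let $\sigma>0$ be a function on $\Omega$ with Lipschitz constant at most
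$\Lambda$, where $\Lambda\ge1$. Suppose that $\E\varphi(\sigma)\le A$. Then
\begin{align}
\max_\Omega(1-\sigma)_+\le2\Lambda(A/c_\mu)^{1/(\nu+2)},
\end{align}
and $\min_\Omega\sigma$ has a positive lower bound that depends only on
$A,\Lambda,\mu,\kappa$.
\end{lemma}

\begin{proof}
Let $\Delta=\max_\Omega(1-\sigma)_+>0$. Within distance $\Delta/(2\Lambda)$
of a maximizer, we have
$\varphi(\sigma)\ge(1-\sigma)^2\ge\Delta^2/4$. By (\ref{eq:thick}),
$A\ge c_\mu(\Delta/(2\Lambda))^{\nu+2}$. This is the first assertion.

Suppose that $\sigma_0=\min_\Omega\sigma\le1/4$. Within distance
$\sigma_0/\Lambda$ of a minimizer, we have $\sigma\le2\sigma_0\le1/2$, and
so $\varphi(\sigma)\ge(2\sigma_0)^{-2\kappa}/4$. Hence
\begin{align}
A\ge\tfrac14c_\mu(\sigma_0/\Lambda)^\nu(2\sigma_0)^{-2\kappa}.
\end{align}
Since $2\kappa>\nu$, this bounds $\sigma_0$ from below.
\end{proof}

\section{Convergence from a small loss}
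\label{sec:threshold}

We prove Lemma \ref{lem:threshold}. Write $\zeta=(\Theta,\V)$, and let
$\cD$ be the domain of $\cL$. It is an open semi-algebraic set.

\emph{Existence of the flow.} Suppose that $\|\zeta\|\le A$ and
$\cL(\zeta)\le A$. The functions $\sigma_{1,n}$ have uniformly bounded
Lipschitz constants on $\Omega$, so Lemma \ref{lem:barrier} bounds them
uniformly from below. It follows that the $\vv_{2,n}$, and hence the
$\sigma_{2,n}$, are uniformly bounded and Lipschitz. Repeating this
argument bounds every $\sigma_{l,n}$, $(l,n)\in I$, from below. Thus each
sublevel set of $\cL$ is closed in the whole weight space.

For $0<s\le1$, a solution of (\ref{eq:scaled}) satisfies
\begin{align}
\label{eq:energy}
\Bigl\|\frac{d\zeta}{dt}\Bigr\|\le\|\nabla\cL\|,\qquad
\Bigl\|\frac{d\zeta}{dt}\Bigr\|^2\le-\frac{d\cL}{dt},\qquad
s^2\|\nabla\cL\|^2\le-\frac{d\cL}{dt}.
\end{align}
The second inequality gives
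\begin{align}
\label{eq:growth}
\|\zeta(t)\|\le\|\zeta(0)\|+\sqrt{t\,\cL(\zeta(0))}.
\end{align}
On a bounded time interval the solution therefore stays in a compact
subset of $\cD$. Hence it exists for all $t\ge0$.

\emph{The threshold.} We use the following theorem of D'Acunto
\cite{DAcunto}; see also \cite{Kranz}. Let $h:\R^n\to\R$ be a $C^1$
function definable in an o-minimal structure. Then only finitely many real
numbers are limits of $h(\zeta_j)$ along sequences with
$(1+\|\zeta_j\|)\|\nabla h(\zeta_j)\|\to0$. These numbers are called the
generalized critical values of $h$.

In case (A), $\cL$ is semi-algebraic. In case (B), it is the integral over
$\P$ of a semi-algebraic function times an analytic density on a closed
ball. This integrand is globally subanalytic. Such a parameterized integral
is a finite sum of products of globally subanalytic functions and their
logarithms \cite{Comte,Cluckers}. It is therefore definable in the
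o-minimal structure $\R_{\rm an,exp}$ \cite{DMM}.

Define $h=\cL$ where $\cL\le1$, $h=\cL-(\cL-1)^2/2$ where $1\le\cL\le2$,
and $h=3/2$ at all other points, including those outside $\cD$. Since
$\{\cL\le2\}$ is closed, $h$ is a definable $C^1$ function on the whole
weight space. Choose $\ell_*\in(0,1)$ so that $h$ has no generalized
critical value in $(0,\ell_*)$.

Consider a solution on which $\cL$ falls below $\ell_*$. We have
\begin{align}
\liminf_{t\to\infty}\,(1+\|\zeta(t)\|)\,\|\nabla\cL(\zeta(t))\|=0.
\end{align}
Indeed, otherwise (\ref{eq:energy}) and (\ref{eq:growth}) would give
$d\cL/dt\le-c/t$ for some $c>0$ and all large $t$, which contradicts
$\cL\ge0$. The limit of $\cL$ is thus a generalized critical value in
$[0,\ell_*)$, and so it is zero.

\emph{The rate in case {\rm (A)}.} There is $c>0$ such that
\begin{align}
\label{eq:infinity}
(1+\|\zeta\|)\,\|\nabla\cL(\zeta)\|\ge c\,\cL(\zeta)
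\qquad\text{whenever }0<\cL(\zeta)<c.
\end{align}
Inequalities of this kind are known \cite{DG}; we include a proof for our
domain. If (\ref{eq:infinity}) fails for every $c$, semi-algebraic choice
\cite[Chapter 6]{Dries} gives a semi-algebraic curve $\zeta(\xi)$,
$\xi>0$, with
\begin{align}
0<\cL(\zeta(\xi))<\xi,\qquad
(1+\|\zeta(\xi)\|)\,\|\nabla\cL(\zeta(\xi))\|<\xi\,\cL(\zeta(\xi)).
\end{align}
Puiseux expansion at $\xi=0$ shows that
$\xi\|\zeta'(\xi)\|\le C\|\zeta(\xi)\|$ and that
$\xi\frac d{d\xi}\cL(\zeta(\xi))=(k+o(1))\cL(\zeta(\xi))$ for some $k>0$.
The chain rule now gives $k+o(1)\le C\xi$, a contradiction.

If $\cL$ becomes zero, it stays zero. Otherwise (\ref{eq:infinity})
applies for all large $t$, and (\ref{eq:energy}) gives
\begin{align}
\frac d{dt}\log(1+\|\zeta\|)
\le\frac{-d\cL/dt}{s^2(1+\|\zeta\|)\|\nabla\cL\|}
\le-\frac1{cs^2}\frac d{dt}\log\cL.
\end{align}
Hence $1+\|\zeta\|\le C\cL^{-A}$ with $A=1/(cs^2)$. Using
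(\ref{eq:energy}) and (\ref{eq:infinity}) again, we get
$d\cL/dt\le-c'\cL^{2+2A}$ for some $c'>0$. Therefore $\cL=O(t^{-\eta})$
with $\eta=1/(1+2A)$. \qed

\begin{thebibliography}{99}

\bibitem{Ahn} K. Ahn, X. Cheng, H. Daneshmand, S. Sra, Transformers learn
to implement preconditioned gradient descent for in-context learning,
NeurIPS, 2023.

\bibitem{Akyurek} E. Aky\"urek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou,
What learning algorithm is in-context learning? Investigations with linear
models, ICLR, 2023.

\bibitem{Bai} Y. Bai, F. Chen, H. Wang, C. Xiong, S. Mei, Transformers as
statisticians: Provable in-context learning with in-context algorithm
selection, NeurIPS, 2023.

\bibitem{Blumer} A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth,
Learnability and the Vapnik--Chervonenkis dimension, J. ACM 36, 1989.

\bibitem{Cluckers} R. Cluckers, D. J. Miller, Stability under integration
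of sums of products of real globally subanalytic functions and their
logarithms, Duke Math. J. 156, 2011.

\bibitem{Comte} G. Comte, J.-M. Lion, J.-P. Rolin, Nature log-analytique du
volume des sous-analytiques, Illinois J. Math. 44, 2000.

\bibitem{DAcunto} D. D'Acunto, Valeurs critiques asymptotiques d'une
fonction d\'efinissable dans une structure o-minimale, Ann. Polon. Math.
75, 2000.

\bibitem{DG} D. D'Acunto, V. Grandjean, On gradient at infinity of
semialgebraic functions, Ann. Polon. Math. 87, 2005.

\bibitem{Dries} L. van den Dries, Tame Topology and O-minimal Structures,
Cambridge University Press, 1998.

\bibitem{DMM} L. van den Dries, A. Macintyre, D. Marker, The elementary
theory of restricted analytic fields with exponentiation, Ann. of Math.
140, 1994.

\bibitem{Eppert} M. Eppert, K. Balasubramanian, S. Ghosh, J. Klusowski,
Y. S. Tan, Adaptive mean estimation by in-context learning: A gradient-flow
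analysis, arXiv:2610.07804, 2026.

\bibitem{Fu} D. Fu, T.-Q. Chen, R. Jia, V. Sharan, Transformers learn to
achieve second-order convergence rates for in-context linear regression,
NeurIPS, 2024.

\bibitem{Garg} S. Garg, D. Tsipras, P. Liang, G. Valiant, What can
transformers learn in-context? A case study of simple function classes,
NeurIPS, 2022.

\bibitem{Gatmiry} K. Gatmiry, N. Saunshi, S. J. Reddi, S. Jegelka,
S. Kumar, Can looped transformers learn to implement multi-step gradient
descent for in-context learning?, ICML, 2024.

\bibitem{Hagiwara1} K. Hagiwara, In-context learning of closed form
solution to simple linear regression task using transformer with linear
self-attention, arXiv:2607.15819, 2026.

\bibitem{Hagiwara2} K. Hagiwara, In-context learning of solution to simple
linear regression task using transformer with masked linear
self-attention, arXiv:2611.02817, 2026.

\bibitem{Hardt} M. Hardt, T. Ma, B. Recht, Gradient descent learns linear
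dynamical systems, JMLR 19, 2018.

\bibitem{Huang} J. Huang, Z. Wang, J. D. Lee, Transformers learn to
implement multi-step gradient descent with chain of thought, ICLR, 2025.

\bibitem{Kranz} J. Kranz, D. Gallon, S. Dereich, A. Jentzen, SAD neural
networks: Divergent gradient flows and asymptotic optimality via o-minimal
structures, NeurIPS, 2025; arXiv:2505.09572.

\bibitem{Mahankali} A. Mahankali, T. B. Hashimoto, T. Ma, One step of
gradient descent is provably the optimal in-context learner with one layer
of linear self-attention, ICLR, 2024.

\bibitem{Oswald} J. von Oswald et al., Transformers learn in-context by
gradient descent, ICML, 2023.

\bibitem{Wu} L. Wu, C. Zhang, Y. Cao, Looped transformers with layer
normalization provably learn the power method, arXiv:2606.00605, 2026.

\bibitem{Zhang} R. Zhang, S. Frei, P. L. Bartlett, Trained transformers
learn linear models in-context, JMLR 25, 2024.

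\end{thebibliography}

\end{document}
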